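\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\vep}{\varepsilon}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Representation of energy landscapes by Ising models\\ with optimal total margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to absolute constants, the smallest total margin (maximum minus minimum energy) of a Hamiltonian that reproduces a given function of $N$ spins after minimization over hidden spins, whose number is unrestricted. One formula covers two-body interactions of prescribed sparsity, and another covers $k$-body interactions for all $k\ge3$. The lower bounds remain valid for qubit Hamiltonians in which each original spin is read from its own block. It follows that, for $3\le k\le N$, reducing a $k$-body Hamiltonian to two-body interactions multiplies the margin by a factor of order $\min\{k\sqrt N,N\}$ in the worst case, while a factor $O(k^2)$ suffices for three-body interactions. We also show that, allowing an error of $\vep$ times the margin, every two-body Hamiltonian has $\lfloor c\vep^2N\rfloor$ spins that can be disregarded, and is reproduced by an Ising model on a suitable larger graph that tolerates arbitrary errors $c\vep^2$ in its coefficients, which lie in $\{-1,0,1\}$. Both orders are optimal, and both statements fail for three-body Hamiltonians.
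\end{abstract}

\section{Introduction}\label{sec:intro}

An Ising machine attacks a combinatorial optimization problem by searching for low-energy configurations of a Hamiltonian
\begin{align*}
H(\sigma)=-\sum_{\{x,y\}\in E}J_{x,y}\sigma_x\sigma_y-\sum_{x\in V}h_x\sigma_x
\end{align*}
on a graph $G=(V,E)$. The cost function of interest often couples more than two spins at a time, or couples too many pairs. One then adds hidden spins and arranges that the cost function reappears when they are minimized out. This is always possible \cite{R75,DC16}, and much is known about the number of hidden spins required; see \cite{ABCG17} and, for Boltzmann machines, \cite{RD26}.

Hidden spins also have a price in energy, which matters because real devices have limited precision \cite{AMH18}. Fukushima-Kimura, Sakai, Toyokawa and Ueda \cite{FSTU21} measure errors as a fraction $\vep$ of the \emph{total margin} $R_H=\max H-\min H$. They show that errors of size $\delta$ in the coefficients preserve the order of energies up to $\vep R_H$ under a condition which, for couplings $\pm1$ on the complete graph with $N$ vertices, asks for $\delta$ of order $\vep/N$. They also find vertices that can be disregarded in a Gaussian model on a cycle. Large individual coefficients can be split with the help of hidden spins \cite{CN14,R+26}, but splitting does not reduce the total margin. We are thus led to the following questions.
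\begin{enumerate}[label=(\arabic*)]
\item How small can the total margin of an Ising model be, if it has to reproduce a given energy landscape? How much is gained from denser graphs, higher-order interactions or quantum spins?
\item How many spins of an arbitrary Ising model can be disregarded within a given error margin?
\item How large can the errors in the coefficients be, if hidden spins are used in the best possible way?
\end{enumerate}

Our main result, Theorem \ref{thm:main}, answers (1) for every landscape up to absolute constants, when the number of hidden spins is unrestricted. Three-body, two-body and sparse two-body models correspond, respectively, to the $L^1$, $L^2$ and $L^\infty$ norms of the slopes of the landscape. Quantum spins give only a constant factor, as long as each original spin is read from its own block of qubits. In particular, three-body interactions reproduce interactions of any fixed order at a bounded cost, whereas two-body interactions lose a factor of order $\sqrt N$ in the worst case. For the Gaussian $p$-spin model with $p$ fixed, with high probability, two-body interactions lose only a constant, and polynomially many hidden spins suffice. For two-body Hamiltonians, the worst-case answers to (2) and (3) are of order $\vep^2N$ and $\vep^2$, where in (3) we are free to choose the graph.

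The closest earlier results concern quantum simulation. Bravyi, DiVincenzo, Loss and Terhal \cite{BDLT08} reduce bounded-degree Hamiltonians to two-body ones with bounded strengths, preserving the ground-state energy up to a small extensive error. Aharonov and Zhou \cite{AZ18} rule out degree reduction with bounded strengths for certain quantum targets. Harley et al.\ \cite[Theorem 26]{H+23} prove that locality-reducing gadgets need a norm inversely proportional to an accuracy parameter; for fixed accuracy, their bound does not grow with $N$. To our knowledge, neither a characterization of the optimal margin nor the gap between two-body and three-body interactions was known.

Several tools are borrowed. Slopes are a real-valued version of fractional certificates \cite{A08,KT16}; see also \cite{LZ23}. Lemma \ref{lem:markov} adapts an argument of Anshu, Ben-David and Kundu \cite{ABK20}. The two-body lower bound rests on Grothendieck's theorem. The constructions use Dinur's assignment testers \cite{D07} and the truncation method of Lyubarskii and Vershynin \cite{LV10} for Kashin representations.

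Section \ref{sec:setting} makes the three questions precise. Section \ref{sec:margin} answers the first and compares the different kinds of interactions. Section \ref{sec:stability} answers the other two.

\section{Setting and the main questions}\label{sec:setting}

Let $|V|=N$. A \emph{landscape} is a function $f:\{-1,1\}^V\to\R$, which we assume to be nonconstant, and $R_f=\max f-\min f$. We write $\sigma^D$ for $\sigma$ with the spins in $D$ flipped, $\sigma^x=\sigma^{\{x\}}$, and $v(D)=\sum_{x\in D}v_x$. Products of vectors are taken coordinatewise. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

A \emph{$k$-body Hamiltonian} on a finite set $W$ is a polynomial $K:\{-1,1\}^W\to\R$ of degree at most $k$. We write $\|K\|_1$ for the sum of the absolute values of its nonconstant coefficients. A two-body Hamiltonian is \emph{$d$-sparse} if the edges of its graph can be oriented with all out-degrees at most $d$. This includes graphs of maximum degree $d$, and $d=\infty$ imposes no condition. If $V\subset W$, we put
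\begin{align*}
K^{\eff}(\sigma)=\min_{t\in\{-1,1\}^{W\setminus V}}K(\sigma,t),
\end{align*}
and we say that $K$ \emph{represents} $f$ if $K^{\eff}=f$.

Our lower bounds hold for a wider class of devices. Let $K$ be a real linear combination of products of at most $k$ Pauli matrices on a finite set $W$ of qubits, and let $R_K$ be the difference between its extreme eigenvalues. Sparsity and $\|K\|_1$ are defined as before. We say that $K$ \emph{simulates} $f$ if there are disjoint blocks $W_x\subset W$, $x\in V$, and Hermitian operators $Z_x$ on $W_x$ with spectrum $\{-1,1\}$, such that
\begin{align}\label{eq:simulate}
f(\sigma)=\min\big\{\ip{\psi}{K\psi}:\ \|\psi\|=1,\ Z_x\psi=\sigma_x\psi\text{ for all }x\in V\big\}.
\end{align}
A representation is a special case. So is a classical model in which each spin is read from a chain by majority vote.

We call $v\in[0,\infty)^V$ a \emph{slope} of $f$ at $\sigma$ if
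\begin{align*}
f(\sigma^D)-f(\sigma)\le v(D)\qquad\text{for all }D\subset V.
\end{align*}
With $I_x=I_x(f)=\max_\sigma|f(\sigma^x)-f(\sigma)|$, define
\begin{align*}
S_1(f)=\max_\sigma\min_v\sum_xv_x,\qquad
S_2(f)=\inf_w\max_\sigma\min_v\Big(\sum_x\frac{v_x^2}{w_x}\Big)^{1/2},\qquad
S_\infty(f)=\sum_xI_x.
\end{align*}
Here $v$ runs over the slopes at $\sigma$, and $w$ over the strictly positive probability vectors on $V$. Each $S_q(f)$ equals $\inf_w\max_\sigma\min_v\|v/w\|_{L^q(w)}$, which explains the notation.

The questions of Section \ref{sec:intro} now read as follows.
\begin{enumerate}[label=(\arabic*')]
\item Determine $M_{2,d}(f)$ and $M_k(f)$, the infima of $R_K$ over the $d$-sparse two-body Hamiltonians and over the $k$-body Hamiltonians that represent $f$. Thus $M_2=M_{2,\infty}$.
\item Given $H$ and $\vep>0$, find $V_0\subset V$ with $|V\setminus V_0|$ as large as possible and
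\begin{align}\label{eq:ignore}
\max_{\sigma,\tau}\big|H(\sigma)-H(\sigma_{V_0},\tau_{V\setminus V_0})\big|\le\vep R_H.
\end{align}
This is the third question of \cite{FSTU21}, without randomness.
\item Let $K$ be an Ising Hamiltonian with coefficients in $[-1,1]$ on a graph whose vertex set contains $V$. Let $K_\delta$ denote any Hamiltonian on the same graph whose couplings and fields each differ from those of $K$ by at most $\delta$. Determine the supremum $\delta_\vep(f)$ of those $\delta$ for which there are such a $K$ and a scale $\lambda>0$ with
\begin{align}\label{eq:robust}
R_{\lambda K_\delta^{\eff}-f}\le\vep R_f\qquad\text{for every }K_\delta.
\end{align}
\end{enumerate}
Condition \eqref{eq:robust} implies order preservation in the sense of \cite{FSTU21}: if $K_\delta^{\eff}(\sigma)\ge K_\delta^{\eff}(\tau)$, then $f(\sigma)\ge f(\tau)-\vep R_f$.

\section{Total margin under a reduction of the interactions}\label{sec:margin}

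The answer to question (1') is the following.

\begin{theorem}\label{thm:main}
For every landscape $f$, every integer $d\ge2$ or $d=\infty$, and every $k\ge3$,
\begin{align}\label{eq:main}
M_{2,d}(f)\asymp S_2(f)+\frac{S_\infty(f)}{\sqrt d},\qquad\qquad
M_k(f)\asymp R_f+\frac{S_1(f)}{k^2}.
\end{align}
The constants do not depend on $f$, $N$, $d$ or $k$. The lower bounds also hold for $R_K$ whenever $K$ is a $d$-sparse two-body, respectively $k$-body, qubit Hamiltonian that simulates $f$.
\end{theorem}

Table \ref{tab} illustrates the theorem. For the parity function, all three $S_q$ equal $2N$. For the indicator of one configuration, they equal $1$, $\sqrt N$ and $N$. The last two rows are established in Section \ref{sec:compare}.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Landscape $f$ & $M_{2,2}(f)/R_f$ & $M_2(f)/R_f$ & $M_3(f)/R_f$\\
\hline
parity $\prod_x\sigma_x$ & $N$ & $N$ & $N$\\
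indicator of one configuration & $N$ & $\sqrt N$ & $1$\\
worst three-body Hamiltonian & $N$ & $\sqrt N$ & $1$\\
typical Gaussian $p$-spin model, $p\ge2$ fixed & $\sqrt N$ & $1$ & $1$\\
\hline
\end{tabular}
\caption{Orders of magnitude given by Theorem \ref{thm:main}.}\label{tab}
\end{table}

We begin with some elementary relations.

\begin{lemma}\label{lem:basic}
If $v$ is a slope of $f$ at $\sigma$, then so is $(\min\{v_x,I_x\})_{x\in V}$. Moreover,
\begin{align*}
R_f\le S_1(f)\le S_2(f)\le\sqrt{S_1(f)S_\infty(f)}\le S_\infty(f)\le NR_f.
\end{align*}
\end{lemma}

\begin{proof}
For the first claim, flip together the spins of $D$ with $v_x\le I_x$, and then flip the others one at a time. Passing from a minimizer to a maximizer gives $R_f\le S_1$, and the Cauchy--Schwarz inequality gives $S_1\le S_2$. For the third inequality, use slopes with $v(V)\le S_1$ and $v\le I$, take $w_x$ proportional to $I_x+\eta$, and let $\eta\downarrow0$. Finally, $I$ is a slope at every point and $I_x\le R_f$.
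\end{proof}

\subsection{Lower bounds}

Suppose that $K$ simulates $f$, and fix $\sigma$. Let $\psi$ attain the minimum in \eqref{eq:simulate}, and let $\varphi_x$ be a unit vector of the block $W_x$ with $Z_x\varphi_x=-\sigma_x\varphi_x$. For $D\subset V$, trace out from $\psi$ the blocks indexed by $D$, and replace them by the states $\varphi_x$. Let $g(D)$ be the mean energy of the resulting mixed state. This state is supported on the eigenspace corresponding to $\sigma^D$, so
\begin{align}\label{eq:g}
f(\sigma^D)-f(\sigma)\le g(D)-g(\emptyset).
\end{align}
Each term of $K$ meets at most $k$ blocks. Hence $g$ is a multi-affine polynomial of degree at most $k$ in the indicator vector of $D$. Its values on $[0,1]^V$ lie in an interval of length $R_K$.

\begin{lemma}[cf.\ \cite{ABK20}]\label{lem:markov}
If a $k$-body Hamiltonian $K$ simulates $f$, then $S_1(f)\le\frac{\pi^2}4k^2R_K$.
\end{lemma}

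\begin{proof}
Put $\Delta(D)=g(D)-g(\emptyset)$. By \eqref{eq:g} and linear programming duality, it suffices to bound $\sum_{D\ne\emptyset}\lambda_D\Delta(D)$ for rational $\lambda_D\ge0$ with $\sum_{D\ni x}\lambda_D\le1$ for all $x$. Let $m$ be a common denominator, and let $D_1,\dots,D_n$ list each $D$ exactly $m\lambda_D$ times. Every $x$ lies in at most $m$ of these sets.

Let $r=\lceil\pi\sqrt m/2\rceil$ and let $T_r$ be the Chebyshev polynomial of degree $r$. Since $m(1-\cos\frac\pi r)\le2$, the polynomial
\begin{align*}
q(s)=\tfrac12-\tfrac12T_r\big(1-s(1-\cos\tfrac\pi r)\big)
\end{align*}
maps $[0,m]$ into $[0,1]$, with $q(0)=0$ and $q(1)=1$. For independent Bernoulli variables $z_1,\dots,z_n$ of mean $u$, set
\begin{align*}
h(u)=\mE\,g\Big(\Big(q\Big(\sum_{j:\,x\in D_j}z_j\Big)\Big)_{x\in V}\Big).
\end{align*}
This polynomial has degree at most $kr$, and its oscillation on $[0,1]$ is at most $R_K$. The Markov brothers' inequality gives $h'(0)\le k^2r^2R_K$. On the other hand, $h'(0)=\sum_j\Delta(D_j)=m\sum_D\lambda_D\Delta(D)$. Divide by $m$ and let $m\to\infty$ along common denominators.
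\end{proof}

For two-body interactions we use Grothendieck's theorem in its factorization form \cite[Section 2]{P12}. If a real matrix satisfies $|\xi^{\mathsf T}A\xi'|\le1$ whenever $\|\xi\|_\infty,\|\xi'\|_\infty\le1$, then there are probability vectors $p',p''$ such that
$|\xi^{\mathsf T}A\xi'|\le K_G\|\xi\|_{L^2(p')}\|\xi'\|_{L^2(p'')}$ for all $\xi,\xi'$, where $K_G<2$. We also use Khintchine's inequality $\mE|\sum_ia_i\theta_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ for independent uniform signs $\theta_i$.

\begin{lemma}\label{lem:groth}
Let a two-body Hamiltonian $K$ simulate $f$. There is a positive probability vector $w$ such that $f$ has at every point a slope $v$ with
\begin{align}\label{eq:S2}
\sum_xv_x^2/w_x\le(192R_K)^2.
\end{align}
If $K$ is $d$-sparse with $1\le d<\infty$, then $S_\infty(f)\le4\|K\|_1\le136\sqrt d\,R_K$.
\end{lemma}

\begin{proof}
Let $P_\alpha$ run over the one-qubit Pauli matrices, together with $P_0=\mathrm{Id}$. Write
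$K=\kappa+\sum_{\alpha,\beta}A_{\alpha\beta}P_\alpha P_\beta$,
where $A$ is real and symmetric, $A_{00}=0$, and $A_{\alpha\beta}=0$ if $\alpha,\beta$ belong to the same qubit. As $\kappa$ is the mean eigenvalue, $\|K-\kappa\|\le R_K$.

For $\|\xi\|_\infty\le1$, write $\xi^{\mathsf T}A\xi=q_2+\xi_0q_1$, where $q_j$ is homogeneous of degree $j$ in the remaining coordinates. The two product states with Bloch vectors given by $\pm\xi/\sqrt3$ show that $|q_2/3\pm q_1/\sqrt3|\le R_K$. Thus $|\xi^{\mathsf T}A\xi|\le3R_K$, and polarization gives
\begin{align}\label{eq:cut}
|\xi^{\mathsf T}A\xi'|\le6R_K\qquad\text{if }\|\xi\|_\infty,\|\xi'\|_\infty\le1.
\end{align}
Apply Grothendieck's theorem and let $p=(p'+p'')/2$. Since $K_G<2$, we may perturb $p$ to make it positive. For families of vectors in a Hilbert space, summing over real coordinates then gives
\begin{align}\label{eq:B}
|B(\xi,\xi')|\le24R_K\|\xi\|_p\|\xi'\|_p,
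\end{align}
where $B(\xi,\xi')=\sum A_{\alpha\beta}\operatorname{Re}\ip{\xi_\alpha}{\xi'_\beta}$ and $\|\xi\|_p^2=\sum p_\alpha\|\xi_\alpha\|^2$. Choose a probability vector $w$ with $w_x$ at least the $p$-mass of the indices belonging to $W_x$. It does not depend on $\sigma$.

Now fix $\sigma$, and place $\varphi=\bigotimes_x\varphi_x$ on a second copy of the blocks. Let $\xi_\alpha=(P_\alpha\psi)\otimes\varphi$. Let $\Delta^x_\alpha=\psi\otimes(P_\alpha\varphi)-\xi_\alpha$ if $\alpha$ belongs to $W_x$, and $\Delta^x_\alpha=0$ otherwise. Then $\|\xi\|_p=1$, and the $\Delta^x$ have disjoint supports and satisfy $\|\Delta^x\|_p^2\le4w_x$. With $\Delta^D=\sum_{x\in D}\Delta^x$, we have $g(D)=\kappa+B(\xi+\Delta^D,\xi+\Delta^D)$. Put $b_x=2B(\xi,\Delta^x)$. By \eqref{eq:g} and \eqref{eq:B}, the vector
\begin{align*}
v_x=|b_x|+96R_Kw_x
\end{align*}
is a slope at $\sigma$. Furthermore,
\begin{align*}
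\sum_x\frac{b_x^2}{w_x}=2B\Big(\xi,\sum_x\frac{b_x}{w_x}\Delta^x\Big)\le96R_K\Big(\sum_x\frac{b_x^2}{w_x}\Big)^{1/2},
\end{align*}
so \eqref{eq:S2} follows from the triangle inequality.

By \eqref{eq:g}, $I_x$ is at most twice the sum of the absolute coefficients of the terms meeting $W_x$. Hence $S_\infty(f)\le4\|K\|_1$. If $K$ is $d$-sparse, each pair $\{\alpha,\beta\}$ with $A_{\alpha\beta}\ne0$ can be assigned to one of its members, so that no index receives more than $3d+1\le4d$ pairs. By the Cauchy--Schwarz and Khintchine inequalities and \eqref{eq:cut},
\begin{align*}
\|K\|_1=\sum_{\alpha,\beta}|A_{\alpha\beta}|\le4\sqrt d\sum_\alpha\Big(\sum_\beta A_{\alpha\beta}^2\Big)^{1/2}\le4\sqrt{2d}\;\mE\|A\theta\|_1\le34\sqrt d\,R_K.
\end{align*}
\end{proof}

\subsection{Upper bounds}

In both constructions, the hidden spins choose a configuration $a$ and charge the visible spins at least $f(a)$ plus the increase allowed by a slope at $a$. We need two lemmas. The first forces the hidden spins to describe a single $a$, at a bounded cost in margin. The second transmits the slope to the visible spins.

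We use the following form of the PCP theorem \cite[Section 9]{D07}; see also \cite{BGHSV06}. There is an absolute $\rho>0$ such that every satisfiable Boolean circuit can be converted into a list of three-literal clauses, of size polynomial in that of the circuit, on its inputs and some new variables, with two properties.
\begin{itemize}
\item Every accepted input has an extension satisfying all the clauses.
\item If an input has relative Hamming distance at least $u$ from every accepted input, then each of its extensions violates at least a fraction $\rho u$ of the clauses.
\end{itemize}
The result is stated in \cite{D07} for binary constraints over a fixed alphabet. Each such constraint can be written as a bounded number of clauses with new variables.

\begin{lemma}\label{lem:register}
Let $y_j:\{-1,1\}^V\to[-1,1]$ be finitely many functions, with weights $\mu_j\ge0$. There are hidden spins $t$, convex combinations $Y_j(t)$ of disjoint groups of them, and a two-body Hamiltonian $P(t)\ge0$ with $\|P\|_1\le C\sum_j\mu_j$, such that:
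\begin{enumerate}[label=(\roman*)]
\item for every $a$ there is $t$ with $P(t)=0$ and $Y_j(t)=y_j(a)$ for all $j$;
\item for every $t$ there is $a$ with $\sum_j\mu_j|Y_j(t)-y_j(a)|\le P(t)$;
\item $P$ is $2$-sparse, with out-degree zero at the spins occurring in the $Y_j$.
\end{enumerate}
If the $y_j(a)$ are multiples of $2^{-B}$ and are computed from $a$ by a Boolean circuit with $m$ gates, then the number of spins is polynomial in $N$, $m$, $B$ and the number of functions.
\end{lemma}

\begin{proof}
Let $-1=b_0<\dots<b_n=1$ contain all values of $y_j$. Then $y_j$ is the convex combination, with coefficients $(b_i-b_{i-1})/2$, of the signs that equal $1$ exactly when $y_j\ge b_i$. In the dyadic case we use instead the coefficients $2^{-1},\dots,2^{-B-1},2^{-B-1}$. Giving each sign the weight $\mu_j$ times its coefficient, we reduce to the case where every $y_j$ takes values $\pm1$. We then let $Y_j$ be a single spin.

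Fix a binary linear code $a\mapsto\mathrm{Enc}(a)$ of length $\ell=O(N)$ and relative distance at least an absolute $\gamma\in(0,1)$. For each $j$, consider the circuit that accepts $(z,z')\in\{-1,1\}^{2\ell}$ when $z=\mathrm{Enc}(a)$ for some $a$ and all entries of $z'$ equal $y_j(a)$. Convert it into clauses. Use the same spins $z$ for all $j$, use separate new variables for each $j$, and substitute $Y_j$ for every entry of $z'$.

Given values of all spins, let $\mathrm{Enc}(a)$ be a codeword nearest to $z$. Every other codeword differs from $z$ in at least $\gamma\ell/2$ places. Hence, if $Y_j\ne y_j(a)$, the input of the $j$-th circuit has relative distance at least $\gamma/4$ from every accepted input. The fraction $u_j$ of its clauses that are violated is then at least $\rho\gamma/4$. Therefore $\frac8{\rho\gamma}\sum_j\mu_ju_j$ satisfies (i) and (ii).

The indicator that a clause is violated is a product of three $\{0,1\}$-valued literals, and
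\begin{align*}
l_1l_2l_3=\min_{u\in\{0,1\}}\big[l_1l_2+l_2l_3+l_3l_1-u(l_1+l_2+l_3-1)\big].
\end{align*}
This gives a two-body Hamiltonian. Finally, subdivide every edge by means of
\begin{align}\label{eq:subdivide}
Jss'=|J|+\min_{t=\pm1}t\,(Js'-|J|s),
\end{align}
and orient both new edges away from the new spin. These substitutions preserve nonnegativity, (i) and (ii), and they give (iii). Each clause contributes to $\|P\|_1$ at most a constant times its weight. The bound on the number of spins follows from the polynomial size of the clause lists.
\end{proof}

Note that $\max P\le2\|P\|_1$, because $\min P=0$.

Let $Q$ be the power of two in $[2N,4N)$. Call a probability vector \emph{regular} if its entries are positive multiples of $1/Q$. For every positive probability vector $w$ there is a regular one that is at least $w/4$: give $x$ at least $\lceil Nw_x\rceil$ of the $Q$ units.

Fix a regular $w$ and an integer $1\le d\le Q$. Let $(\theta_i,x_i)$, $1\le i\le d$, be four-wise independent pairs, each consisting of a uniform sign and an independent vertex with law $w$. They can be realized on a uniform probability space $\Omega$ with $(2Q)^4$ points, by evaluating a random polynomial of degree at most three at $d$ points of the field with $2Q$ elements. Define $U:L^2(w)\to L^2(\Omega)$ and a norm on $\R^V$ by
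\begin{align*}
Uz=\frac1{\sqrt d}\sum_{i=1}^d\theta_iz_{x_i},\qquad\qquad
\|z\|_*=\max\Big\{\|z\|_2,\frac{\|z\|_\infty}{\sqrt d}\Big\}.
\end{align*}
In the rest of this subsection, inner products and $L^q$ norms of vectors refer to the probability measures on $V$ and $\Omega$. The map $U$ is an isometry.

\begin{lemma}\label{lem:frame}
Let $\|b\|_*\le1$ and $\|\zeta\|_*\le1/24$. There is $y:\Omega\to[-1,1]$ such that $U^*y=\zeta$, and $y=\operatorname{sgn}(Ub)$ on the set $F=\{|Ub|>7\}$.
\end{lemma}

\begin{proof}
If $\|z\|_*\le1$, four-wise independence gives
\begin{align}\label{eq:moments}
\mE(Uz)^4\le3\|z\|_2^4+\frac{\|z\|_4^4}d\le4,\qquad
\mE\big[(Uz)^2\mid x_i=x\big]\le\|z\|_2^2+\frac{z_x^2}d\le2.
\end{align}
Since $(U^*h)_x=d^{-1/2}\sum_i\mE[\theta_ih\mid x_i=x]$, we also have
\begin{align}\label{eq:adjoint}
\|U^*h\|_*\le\max\Big\{\|h\|_2,\ \max_{i,x}\mE\big[|h|\mid x_i=x\big]\Big\}.
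\end{align}
Let $\|z\|_*\le1$ and $F'=F\cup\{|Uz|>6\}$. By \eqref{eq:moments} for $z$ and $b$, we have $\mP(F')\le8/6^4$ and $\mP(F'\mid x_i=x)\le4/6^2$. H\"older's inequality and \eqref{eq:adjoint} give
\begin{align*}
\|U^*(1_{F'}Uz)\|_*\le\max\big\{32^{1/4}/6,\ 8^{1/2}/6\big\}<\tfrac12.
\end{align*}
As $U^*Uz=z$, we have written $z=U^*h+z'$, where $|h|\le6$, $h=0$ on $F$, and $\|z'\|_*\le1/2$. Repeating this with $2z'$ and summing the geometric series, we obtain $z=U^*h$ with $|h|\le12$ and $h=0$ on $F$.

Let $y_F=1_F\operatorname{sgn}(Ub)$. By \eqref{eq:moments} and \eqref{eq:adjoint}, $\|U^*y_F\|_*\le2/49<1/24$. Thus $\|\zeta-U^*y_F\|_*\le1/12$, and $\zeta-U^*y_F=U^*h$ for some $h$ with $|h|\le1$ that vanishes on $F$. Take $y=y_F+h$.
\end{proof}

The prescribed signs on $F$ are what makes the two-body representation exact. A hidden spin that feels a field too strong for a bounded penalty already points along that field.

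\begin{proposition}\label{prop:two}
Let $2\le d\le\infty$, and let $w$ be a positive probability vector. Suppose that $f$ has at every $a$ a slope $v(a)$ with
\begin{align*}
\sum_xv_x(a)^2/w_x\le L^2\qquad\text{and}\qquad v_x(a)\le L\sqrt d\,w_x\quad\text{for all }x.
\end{align*}
Then $f$ has a $d$-sparse two-body representation $K$ with $R_K\le CL$ and out-degree zero on $V$. If $f(a)$ and $v(a)$ are integer-valued and are computed in binary by a Boolean circuit with $m$ gates, then polynomially many spins in $N$ and $m$ suffice.
\end{proposition}

\begin{proof}
Replace $w$ by a regular vector that is at least $w/4$. For regular weights we have $\|z\|_\infty\le\sqrt Q\|z\|_2$, so we may replace $d$ by the largest power of four not exceeding $\min\{d,Q\}$. After multiplying $L$ by at most $16$, we may assume that $48L$ is a power of two and that $z(a)=v(a)/(Lw)$ satisfies $\|z(a)\|_*\le1$. Note that $R_f\le L$.

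Apply Lemma \ref{lem:frame} with $b=a$ and $\zeta=a(z(a)+1)/48$, obtaining $y(a)=(y_\omega(a))_{\omega\in\Omega}$. Put
\begin{align*}
y_0(a)=\frac{f(a)-\min f}{48L}+\ip{y(a)}{Ua}\in[0,1/16].
\end{align*}
Apply Lemma \ref{lem:register} with $\mu_0=1$ and $\mu_\omega=103/|\Omega|$. Writing $Y=(Y_\omega)_{\omega\in\Omega}$, define
\begin{align*}
K(\sigma,t)=\min f+48L\big(Y_0-\ip{Y}{U\sigma}+P\big).
\end{align*}
Each spin occurring in $Y$ is coupled to at most $d$ visible spins, and we orient these edges towards $V$. Hence $K$ has the required sparsity. Since $|\ip{Y}{U\sigma}|\le\|U\sigma\|_2=1$, we have $R_K\le CL$. Property (i) with $a=\sigma$ gives $K^{\eff}\le f$.

Conversely, fix $(\sigma,t)$ and take $a$ as in (ii). Write $\sigma=a^D$, $v=v(a)$ and $e=Y-y(a)$. Then
\begin{align}\label{eq:expand}
\frac{K(\sigma,t)-f(a)}{48L}\ge\ip{y(a)}{U(a-\sigma)}-\ip{e}{Ua}+\ip{e}{U(a-\sigma)}+103\|e\|_1.
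\end{align}
The first term on the right equals $v(D)/(24L)+w(D)/24$. Where $|Ua|>7$, we have $y(a)=\operatorname{sgn}(Ua)$ and hence $e\,Ua\le0$. It follows that $\ip{e}{Ua}\le7\|e\|_1$. Finally, since $|e|\le2$,
\begin{align*}
|\ip{e}{U(a-\sigma)}|\le2\|e\|_2\sqrt{w(D)}\le\frac{w(D)}{48}+48\|e\|_2^2\le\frac{w(D)}{48}+96\|e\|_1.
\end{align*}
The right-hand side of \eqref{eq:expand} is therefore at least $v(D)/(24L)+w(D)/48$. Thus $K(\sigma,t)\ge f(a)+v(D)\ge f(\sigma)$.

For the last assertion, the unused term $w(D)/48$ shows that $\|U^*y(a)-\zeta\|_\infty\le1/96$ is enough, provided that $y(a)$ keeps its signs on $F$ and that $y_0(a)$ is defined from this $y(a)$. We may therefore stop the iteration in Lemma \ref{lem:frame} after $O(\log Q)$ steps and round the result to $O(\log Q)$ binary digits. Choose $L$ minimal, so that it has polynomially many digits. All computations are rational, and $|\Omega|$, $\sqrt d$ and $48L$ are powers of two. Hence $y(a)$ and $y_0(a)$ are dyadic and are computed by a circuit of polynomial size. The size bound of Lemma \ref{lem:register} applies.
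\end{proof}

With three-body interactions, the hidden spins can also choose the weights, by storing their square roots.

\begin{proposition}\label{prop:three}
For $k\ge3$, we have $M_k(f)\le C(R_f+S_1(f)/k^2)$.
\end{proposition}

\begin{proof}
Let $S=S_1(f)$, and choose slopes $v(a)$ with sum at most $S$. Take any regular $w$ and $d=Q$, so that $\|\cdot\|_*=\|\cdot\|_2$. The vector
$u(a)=\frac1{24}\sqrt{v(a)/(Sw)}$
has norm at most $1/24$. Lemma \ref{lem:frame} with $b=0$ gives $y(a)$ and $y'(a)$ with $U^*y(a)=u(a)$ and $U^*y'(a)=a\,u(a)$. Put $y_0=(f-\min f)/R_f$. Apply Lemma \ref{lem:register} with weight $1$ for $y_0$ and weight $2/|\Omega|$ for each $y_\omega$ and each $y'_\omega$. Define
\begin{align*}
\Phi(\sigma,t)=\|\sigma\,U^*Y-U^*Y'\|_2^2+P(t).
\end{align*}
Because $\sigma_x^2=1$, this is a three-body Hamiltonian. Its values lie in $[0,C_1]$ for an absolute $C_1$.

Given $(\sigma,t)$, take $a$ as in (ii), and write $\sigma=a^D$ and $v=v(a)$. Then $\|Y-y(a)\|_2^2+\|Y'-y'(a)\|_2^2\le P(t)$. Since $U^*$ is a contraction, the triangle inequality gives
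\begin{align}\label{eq:Phi}
\frac{v(D)}{144S}=\|\sigma\,u(a)-a\,u(a)\|_2^2\le3\Phi(\sigma,t).
\end{align}

Let $r=\lfloor k/3\rfloor$, and let $G_r$ be the polynomial of degree $r$ given by
\begin{align*}
G_r(\sin^2\vartheta)=\frac8r\sum_{j=1}^r\sin^2(j\vartheta)=4-\frac{4\sin(r\vartheta)\cos((r+1)\vartheta)}{r\sin\vartheta}.
\end{align*}
If $0\le\vartheta\le\pi/(2r)$, the sum gives $G_r\ge32r^2\vartheta^2/(3\pi^2)\ge r^2\sin^2\vartheta$. If $\pi/(2r)<\vartheta\le\pi/2$, then $r\ge2$ and $r\sin\vartheta\ge\sqrt2$, so $G_r\ge4-2\sqrt2>1$. Thus $G_r(0)=0$ and $\min\{1,r^2s\}\le G_r(s)\le8$ on $[0,1]$. Set
\begin{align*}
K=\min f+R_f(Y_0+P)+\Big(R_f+\frac{432C_1S}{r^2}\Big)G_r(\Phi/C_1).
\end{align*}
This has degree at most $k$ and the required margin. Property (i) with $a=\sigma$ gives $K^{\eff}\le f$. Property (ii) and \eqref{eq:Phi} give $K(\sigma,t)\ge f(a)+\min\{R_f,v(D)\}\ge f(\sigma)$.
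\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds follow from $R_f\le R_K$ and Lemmas \ref{lem:markov} and \ref{lem:groth}. The upper bound for $k\ge3$ is Proposition \ref{prop:three}. For two-body interactions, choose $w'$ and slopes that attain $S_2(f)$ within a factor of two. By Lemma \ref{lem:basic}, we may assume that these slopes are at most $I$. Proposition \ref{prop:two} then applies with $w=\frac12(w'+I/S_\infty(f))$ and $L=3S_2(f)+2S_\infty(f)/\sqrt d$.
\end{proof}

\subsection{Comparison between interactions}\label{sec:compare}

For a power of two $n$, let $\mathsf H$ be the Sylvester--Hadamard matrix of order $n$. For $y\in\{-1,1\}^n$, put $\hat y=\mathsf Hy/n$. Then $\sum_i\hat y_i^2=1$, and $\hat y$ is the $i$-th unit vector when $y$ is the $i$-th row of $\mathsf H$.

\begin{theorem}\label{thm:quad}
Let $3\le k\le N$. Every $k$-body Hamiltonian $H$ on $N$ spins satisfies
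\begin{align*}
M_3(H)\le Ck^2R_H,\qquad\qquad M_2(H)\le C\min\{k\sqrt N,N\}R_H.
\end{align*}
Conversely, there is a nonconstant $k$-body $H$ on $N$ spins such that $M_2(f)\ge c\min\{k\sqrt N,N\}R_H$ for every $f$ with $\max|f-H|\le R_H/8$.
\end{theorem}

\begin{proof}
Since $H$ represents itself, Lemma \ref{lem:markov} gives $S_1(H)\le Ck^2R_H$. The upper bounds follow from Lemma \ref{lem:basic} and Theorem \ref{thm:main}.

For the converse, let $r=\min\{\lfloor k/3\rfloor,\lfloor\sqrt{N/3}\rfloor\}$, and let $n$ be the largest power of two with $3r^2n\le N$. Take $n$ disjoint groups $D_i$ of $r^2$ spins, with average spins $m_i$, and $2n$ further spins $y,z\in\{-1,1\}^n$. Put
\begin{align*}
H=-T_r\Big(\sum_{i=1}^nm_i\hat y_i\hat z_i\Big).
\end{align*}
The argument of $T_r$ lies in $[-1,1]$, so $R_H\le2$, and $H$ has degree at most $k$.

Given $w$, choose $i$ with $w(D_i)\le1/n$. Let all spins in the groups equal $1$, and let $y=z$ be the $i$-th row of $\mathsf H$. Then $H=-1$. Flipping one spin of $D_i$ changes $H$ to $-\cos(2r\arcsin\frac1r)$, which is positive because the angle lies in $[2,\pi]$. Hence every slope of $f$ at this point is at least $1/2$ on $D_i$, and
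\begin{align*}
\sum_x\frac{v_x^2}{w_x}\ge\frac{r^4}{4w(D_i)}\ge\frac{r^2N}{24}.
\end{align*}
Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{example}\label{ex:cubic}
On $N=3n$ spins $s,y,z\in\{-1,1\}^n$, let
\begin{align*}
H=\sum_{i=1}^n\big(s_i\hat y_i\hat z_i+\hat s_iy_i\hat z_i+\hat s_i\hat y_iz_i\big).
\end{align*}
Then $R_H\le6$. If $y=z$ is the $i$-th row of $\mathsf H$, the coefficient of $s_i$ is $1+2/n$. By symmetry, $I_x(H)\ge2\ge R_H/3$ for every spin $x$. In particular, $M_{2,2}(H)\asymp NR_H$.
\end{example}

Perturbative quantum gadgets reproduce a landscape through approximate eigenvectors, rather than through \eqref{eq:simulate}. They face the same obstruction.

\begin{proposition}\label{prop:gadget}
Let $K$ be a two-body qubit Hamiltonian, and let $X_x$, $x\in V$, be unitaries on disjoint blocks. Suppose that unit vectors $\psi_\sigma$ satisfy $\|K\psi_\sigma-f(\sigma)\psi_\sigma\|\le\eta$ and $|\ip{\psi_{\sigma^x}}{X_x\psi_\sigma}|\ge1/2$ for all $\sigma$ and $x$. Then
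$\sum_x(I_x(f)-4\eta)_+^2\le(192R_K)^2$.
\end{proposition}

\begin{proof}
Take $p$ and $w$ as in the proof of Lemma \ref{lem:groth}. For a unit vector $\psi$, the families $\xi_\alpha=P_\alpha\psi$ and $\xi'_\alpha=X_x^*P_\alpha X_x\psi$ differ only on the block of $x$. By \eqref{eq:B},
\begin{align*}
|\ip{\psi}{(X_x^*KX_x-K)\psi}|=|B(\xi'-\xi,\xi'+\xi)|\le96R_K\sqrt{w_x}.
\end{align*}
Thus $\|KX_x-X_xK\|\le96R_K\sqrt{w_x}$. For a suitable $\sigma$, the matrix element of this commutator between $\psi_{\sigma^x}$ and $\psi_\sigma$ has modulus at least $I_x/2-2\eta$. Take positive parts, square, and sum over $x$.
\end{proof}

The hypotheses hold for simulations with a local encoding in the sense of \cite{CMP18}, with energy error $\eta$ and encoding error at most $1/4$. For Example \ref{ex:cubic} and $\eta\le1/4$, we obtain $R_K\ge\sqrt N/192$, however many ancillas are used.

The representations in Theorem \ref{thm:main} may have exponentially many hidden spins. In the next two cases they do not.

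\begin{theorem}\label{thm:poly}
\begin{enumerate}[label=(\alph*)]
\item Every three-body Hamiltonian $H$ on $N$ spins with $B$-digit integer coefficients has a two-body representation with margin at most $C\sqrt NR_H$ and polynomially many spins in $N$ and $B$.
\item Fix $p\ge2$, and let $H(\sigma)=\sum_{|A|=p}J_A\prod_{x\in A}\sigma_x$ with independent standard Gaussian $J_A$. With probability tending to one as $N\to\infty$, for all $2\le d\le\infty$,
\begin{align*}
M_{2,d}(H)\asymp\big(1+\sqrt{N/d}\,\big)R_H,
\end{align*}
and this order is attained with polynomially many spins in $N$. Here the constants and the polynomial depend on $p$.
\end{enumerate}
\end{theorem}

In (b), reducing the terms one at a time only guarantees a margin of order $\|H\|_1$, that is, $N^{(p-1)/2}R_H$.

\begin{proof}
We extend $H$ multi-affinely to $\R^V$.

(a) Let $H_3$ be the part of degree three. For $\Delta=\sigma^D-\sigma$,
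\begin{align*}
H(\sigma+\Delta)-H(\sigma)=\nabla H(\sigma)\cdot\Delta+\tfrac12\Delta^{\mathsf T}\nabla^2H(\sigma)\Delta+H_3(\Delta).
\end{align*}
Extrapolation along lines through the origin gives $|H-H(0)|\le CR_H$ on $[-3,3]^V$. The three terms above are coefficients of the cubic $u\mapsto H(\sigma+u\Delta)$, so each is bounded by $CR_H$ for all $\Delta\in[-2,2]^V$.

The linear term is at most $\sum_{x\in D}2|\partial_xH(\sigma)|$, and these weights have sum at most $CR_H$. By polarization and Grothendieck's theorem, some nonnegative diagonal matrix $\Lambda\succeq\nabla^2H(\sigma)$ has trace at most $CR_H$. Semidefinite programming finds such a matrix in polynomial time. The quadratic term is at most $\sum_{x\in D}2\Lambda_{xx}$. Finally, apply Lemma \ref{lem:markov} to $(u,u')\mapsto H_3(2u-2u')$ on $\{0,1\}^{2N}$. It has a slope $(v',v'')$ at the origin with sum at most $CR_H$. Hence $H_3(\Delta)\le v'(D)+v''(D)$, and the vector $v'+v''$, which does not depend on $\sigma$, can be built into a circuit.

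Add the three vectors and round up to multiples of $1/N$. Since $R_H\ge1$, a circuit of polynomial size computes slopes with sum at most $CR_H$. Apply Proposition \ref{prop:two} to $NH$, with uniform $w$ and $d=\infty$, and rescale.

(b) In this part, constants depend on $p$. Split $V$ into two halves, and set the spins of the second half to $1$. Choose the spins of the first half to maximize the sum of the terms that contain exactly one of them. The other terms are independent of this choice and centered, so $\mE\max H\ge cN^{(p+1)/2}$. This also holds for $p=1$. By Gaussian concentration, $R_H\ge\max H\ge cN^{(p+1)/2}$ outside an event of probability $e^{-cN}$. Each $\partial_xH$ is a model of order $p-1$ on $N-1$ spins, so with high probability $I_x\ge cN^{p/2}$ for all $x$. Thus $M_{2,d}(H)\ge c(1+\sqrt{N/d})N^{(p+1)/2}$.

The symmetric $p$-linear form associated with $H$ is Gaussian with variance at most one at any Euclidean unit vectors. A union bound over a $1/(2p)$-net shows that its norm is at most $C\sqrt N$ with high probability. On $[-1,1]^V$ we then have
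\begin{align*}
|H|\le CN^{(p+1)/2},\qquad\sum_x(\partial_xH)^2\le CN^p,\qquad\|\nabla^2H\|_{\mathrm{op}}\le CN^{(p-1)/2}.
\end{align*}
In particular, $R_H\asymp N^{(p+1)/2}$. Round the couplings to multiples of $N^{-p}$, obtaining $H'$ with $\|H-H'\|_1\le1$. The same upper bounds hold for $H'$. By Taylor's formula,
$v_x=2|\partial_xH'(\sigma)|+\lceil CN^{(p-1)/2}\rceil$
is a slope of $H'$ at $\sigma$. With uniform $w$, these slopes satisfy the hypotheses of Proposition \ref{prop:two} for $L=C(1+\sqrt{N/d})N^{(p+1)/2}$. Moreover, $N^pH'$ and $N^pv$ are integer-valued and have circuits of polynomial size.

It remains to represent each monomial of $H-H'$ by the same proposition, using boundedly many hidden spins of its own, and to add all these representations. This increases the margin by at most $C$. It preserves sparsity because the out-degrees on $V$ are zero.
\end{proof}

\section{Stability under perturbations}\label{sec:stability}

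We now turn to questions (2') and (3'). If $H$ is a two-body Hamiltonian, Lemma \ref{lem:groth} with $K=H$ and the Cauchy--Schwarz inequality give a probability vector $w$ such that
\begin{align}\label{eq:holder}
|H(\sigma^D)-H(\sigma)|\le192R_H\sqrt{w(D)}\qquad\text{for all }\sigma\text{ and }D.
\end{align}
The following example shows that the square root cannot be improved.

\begin{example}\label{ex:bilinear}
On $N=2n$ spins, let $H(y,z)=y^{\mathsf T}\mathsf Hz$, so that $R_H\le2n^{3/2}$. Let $X\subset V$. By symmetry, we may assume that the set $D$ of $y$-spins in $X$ has $|D|\ge|X|/2$. For the best choice of $z$, flipping $D$ changes $H$ by $2\sum_j|\sum_{i\in D}y_i\mathsf H_{ij}|$. By Khintchine's inequality, for some $y$ this is at least
\begin{align}\label{eq:bilinear}
n\sqrt{|X|}\ge R_H\sqrt{|X|/(2N)}.
\end{align}
\end{example}

\subsection{Perturbation of the graph}

\begin{theorem}\label{thm:delete}
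Let $0<\vep\le1$. For every two-body Hamiltonian on $N$ spins, there is $V_0$ satisfying \eqref{eq:ignore} with
\begin{align*}
|V\setminus V_0|=\lfloor(\vep/192)^2N\rfloor.
\end{align*}
In Example \ref{ex:bilinear}, condition \eqref{eq:ignore} forces $|V\setminus V_0|\le2\vep^2N$. For the three-body Hamiltonian of Example \ref{ex:cubic} and $\vep<1/3$, it forces $V_0=V$.
\end{theorem}

\begin{proof}
Let $V\setminus V_0$ consist of the stated number of vertices with the smallest weights $w_x$. Then $w(V\setminus V_0)\le(\vep/192)^2$, and \eqref{eq:holder} gives \eqref{eq:ignore}. The other two assertions follow from \eqref{eq:bilinear} and from $I_x\ge R_H/3$.
\end{proof}

\subsection{Perturbation of the coefficients}

Let $S_\infty^\vep(f)=\min\{S_\infty(g):R_{f-g}\le\vep R_f\}$. This quantity governs question (3').

\begin{theorem}\label{thm:precision}
For every landscape $f$ and $0<\vep\le1/6$,
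\begin{align}\label{eq:precision}
\frac{c\,\vep R_f}{S_\infty^{\vep/2}(f)}\le\delta_\vep(f)\le\frac{8\vep R_f}{S_\infty^\vep(f)},
\end{align}
and the lower bound is achieved with coefficients in $\{-1,0,1\}$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item every two-body $H$ has $\delta_\vep(H)\ge c\vep^2$, achieved with such coefficients and at most $(N/\vep)^C$ spins, while Example \ref{ex:bilinear} has $\delta_\vep(H)\le72\vep^2$ if $N\ge\vep^{-2}$;
\item the three-body Hamiltonian of Example \ref{ex:cubic} has $\delta_\vep(H)\asymp\vep/N$.
\end{enumerate}
\end{theorem}

Thus, with hidden spins, a precision of $2\log_2(1/\vep)+O(1)$ binary digits is enough for every Ising Hamiltonian, whatever its size and however the errors are chosen.

The proof uses the Lov\'asz--Cherkassky theorem \cite[Chapter 73]{S03}. In an undirected graph with nonnegative capacities and a set of terminals, let $c_x$ be the minimum capacity of a cut separating the terminal $x$ from all other terminals. Then there is a fractional packing of paths between distinct terminals, respecting the capacities, of total value $\frac12\sum_xc_x$.

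\begin{proof}
We start with the upper bound. Let $K$, $\lambda$ and $\delta$ satisfy \eqref{eq:robust}. Regard fields as couplings to an extra vertex whose spin is fixed at $1$. Give each edge $e$ the capacity $|J_e|$, and let the terminals be $V$ and the extra vertex. For $D\subset V$, let $\mathrm{cut}(D)$ be the minimum capacity of a cut separating $D$ from the other terminals.

Flipping one side of a cut shows that $I_x(K^{\eff})\le2\,\mathrm{cut}(\{x\})$. A uniformly random $D\subset V$ separates any two terminals with probability $1/2$. Hence the Lov\'asz--Cherkassky theorem yields a set $D$ with $\mathrm{cut}(D)\ge S_\infty(K^{\eff})/8$.

Fix $\sigma$ and a configuration $s^*$ attaining $K^{\eff}(\sigma)$. Writing $s_e$ for the product of the spins at the ends of $e$, consider the admissible perturbation
\begin{align*}
K_\delta(s)=K(s)-\delta\sum_e|J_e|s_e^*s_e.
\end{align*}
The function $K_\delta^{\eff}-K^{\eff}$ equals $-\delta\|K\|_1$ at $\sigma$, and is at least $-\delta\|K\|_1+2\delta\,\mathrm{cut}(D)$ at $\sigma^D$. Applying \eqref{eq:robust} to both $K_\delta$ and $K$, we get
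\begin{align*}
2\vep R_f\ge\tfrac14\delta S_\infty(\lambda K^{\eff})\ge\tfrac14\delta S_\infty^\vep(f).
\end{align*}

For the lower bound, let $K_0$ be a two-body Hamiltonian representing some $g$ with $R_{f-g}\le\vep R_f/2$. Let $m$ be its total number of vertices and edges, and put $\lambda=\vep R_f/(8m)$. Round its coefficients towards zero to multiples of $\lambda$. This changes every energy by at most $\vep R_f/8$. Divide by $\lambda$, split each integer coefficient into terms of size one, and give each term a hidden spin of its own. For couplings use \eqref{eq:subdivide}, and for fields use $\pm s=1+\min_tt(\pm s-1)$.

After constants are dropped, we have an Ising Hamiltonian $K$ with coefficients in $\{-1,0,1\}$, on a simple graph with at most $m+3\|K_0\|_1/\lambda$ vertices and edges in total. Since $2\|K_0\|_1\ge R_g\ge R_f/2$, this number is at most $4\|K_0\|_1/\lambda$. Therefore
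\begin{align*}
R_{\lambda K_\delta^{\eff}-f}\le\tfrac34\vep R_f+8\delta\|K_0\|_1,
\end{align*}
and \eqref{eq:robust} holds with $\delta=\vep R_f/(32\|K_0\|_1)$. By Theorem \ref{thm:main} with $d=2$ and Lemmas \ref{lem:basic} and \ref{lem:groth}, we can choose $\|K_0\|_1\le CS_\infty^{\vep/2}(f)$. This proves \eqref{eq:precision}.

For (a), note that every nonconstant coefficient of $H$ has modulus at most $R_H$. By rounding, we find a dyadic function $y_0$ with values in $[0,1]$, computed by a circuit of size $(N/\vep)^C$, such that $\tilde H=\min H+R_Hy_0$ is within $\vep R_H/8$ of $H$. With $w$ from \eqref{eq:holder} and $\Lambda=192^2R_H/\vep$, let
\begin{align*}
g(\sigma)=\min_D\big[\tilde H(\sigma^D)+\Lambda w(D)\big].
\end{align*}
Since $192R_H\sqrt u-\Lambda u\le\vep R_H/4$ for $u\ge0$, we have $-\frac38\vep R_H\le g-H\le\frac18\vep R_H$. Apply Lemma \ref{lem:register} to $y_0$ and the functions $y_x(a)=a_x$, with weights $R_H$ and $\Lambda w_x/2$. By (i) and (ii),
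\begin{align*}
K_0=\min H+R_HY_0+\frac\Lambda2\sum_xw_x(1-\sigma_xY_x)+P
\end{align*}
represents $g$. It has $\|K_0\|_1\le CR_H/\vep$ and $m\le(N/\vep)^C$. The preceding construction gives $\delta\ge c\vep^2$ with at most $Cm/\vep^2$ spins.

In Example \ref{ex:bilinear}, let $R_{H-g}\le\vep R_H$, and let $X$ consist of the $\lceil8\vep^2N\rceil\le9\vep^2N$ spins with the smallest $I_x(g)$. Then \eqref{eq:bilinear} gives $2\vep R_H\le\vep R_H+9\vep^2S_\infty(g)$. Hence $S_\infty^\vep(H)\ge R_H/(9\vep)$, and \eqref{eq:precision} gives $\delta_\vep(H)\le72\vep^2$.

For (b), every $g$ with $R_{H-g}\le R_H/6$ has $I_x(g)\ge R_H/6$ for all $x$. Thus $NR_H/6\le S_\infty^\vep(H)\le S_\infty^{\vep/2}(H)\le NR_H$, and \eqref{eq:precision} applies.
\end{proof}

\subsection{Generalizations}

Some restriction on the readout is necessary for the lower bounds. If the whole configuration may be decoded jointly, the proof of Lemma \ref{lem:register} reproduces any $f$ with margin $CR_f$: take $y_0=(f-\min f)/R_f$ and $K=\min f+R_f(Y_0+P)$, and decode to a nearest codeword. Theorem \ref{thm:main} therefore measures the cost of keeping the original spins individually accessible.

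Our constructions leave two problems open. First, they choose their own graph. A $d$-sparse graph may have vertices of large degree and need not fit into a lattice, so for the King's graph we obtain only the lower bounds. Second, for fixed $k\ge4$ we do not know whether polynomially many hidden spins always suffice for the upper bounds of Theorem \ref{thm:quad}. By Proposition \ref{prop:two}, the two-body case would follow if slopes of sum $O(R_H)$ could always be computed by circuits of polynomial size.

\end{document}
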